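# Sharp constants and counterexamples for fast stability tests of positive matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noferini and Zhan test the Hurwitz stability of an $n\times n$ matrix polynomial $\sum_{k=0}^d A_k\lambda^k$ with positive definite coefficients in $O(dn^3)$ operations, by bounding products of spectral radii. We study how far these can be replaced by spectral radii of products, which respect direct sums. We prove that $\rho(A_k^{-1}A_{k-1}A_k^{-1}A_{k+1})\le\frac12$ for all $k$ implies stability. The constant $\frac12$ is the largest one valid for all sizes and degrees, although $0.68$ is valid for scalars. For each $d\ge6$ we find the exact constant valid for all sizes, and construct $d\times d$ examples proving its optimality. For cubics, two tests of Noferini and Zhan belong to a one-parameter family, whose exact range of validity we determine. Finally, for $d\ge6$, their criterion cannot be extended to any valid test that examines four consecutive coefficients at a time and respects direct sums and orthogonal congruences.

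## 1. Introduction

Consider the system of differential equations

$$A_dy^{(d)}(t)+\dots+A_1y'(t)+A_0y(t)=0,\qquad A_k\in\mathbb C^{n\times n},\quad A_k\succ0,\tag{1.1}$$

and its characteristic matrix polynomial

$$P(\lambda)=A_d\lambda^d+\dots+A_1\lambda+A_0.\tag{1.2}$$

As in [8], we call a polynomial with Hermitian positive definite coefficients *positive*. All solutions of (1.1) tend to zero exactly when $P$ is *Hurwitz stable*, that is, when all its eigenvalues have negative real part.

Write $\rho$ for the spectral radius, and put

$$\eta_k(P)=\rho(A_k^{-1}A_{k-1})\,\rho(A_{k+1}^{-1}A_{k+2}),\qquad k=1,\dots,d-2.$$

Noferini and Zhan [8, Theorem 4.2] show that $P$ is Hurwitz stable if

$$\max_k\eta_k(P)<1/z_0\qquad\text{or}\qquad\sum_k\eta_k(P)<1,\tag{1.3}$$

where $z_0\approx2.1479$ is the constant of Katkova and Vishnyakova [6]. Multiplying consecutive inequalities shows that a simpler sufficient condition is

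$$\rho(A_k^{-1}A_{k-1})\,\rho(A_k^{-1}A_{k+1})<z_0^{-1/2}\approx0.6823,\qquad k=1,\dots,d-1.\tag{1.4}$$

These tests cost $O(dn^3)$ operations. They are proved by applying scalar criteria to every polynomial $x^*P(\lambda)x$, and so they inherit the scalar constants.

The two factors in each product, however, may come from unrelated parts of the system. For example, $(\lambda+1)^3$ and $(\lambda+M)^3$ both have $\eta_1=1/9$, while their direct sum has $\eta_1=M/9$ for $M\ge1$. A natural remedy is to multiply the matrices first. In (1.4) this gives the smaller quantity

$$q_k(P)=\rho(A_k^{-1}A_{k-1}A_k^{-1}A_{k+1}),\qquad k=1,\dots,d-1.\tag{1.5}$$

We determine how much of [8] survives changes of this kind.

1. **Three coefficients.** Condition (1.4) survives, but its constant does not. The largest $c$ such that $\max_kq_k\le c$ implies stability for all $n$ and $d$ is $\frac12$. For fixed $d\ge6$ and unrestricted $n$, the threshold is $1/(2\cos^2\theta_d)$, where $\sin d\theta_d=\sqrt2\sin\theta_d$ and $\frac{\pi}{d+2}<\theta_d<\frac{\pi}{d+1}$ (Theorem 4.1). We also find the exact region filled by the eigenvalues, over all sizes and degrees, when $\max_kq_k\le q<1$ (Theorem 4.3).
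2. **Cubics.** The condition $q_1q_2<1$, which is the Routh–Hurwitz criterion when $n=1$, is sufficient for all $n$. No bound on $\rho(A_1^{-1}A_0A_2^{-1}A_3)$ is sufficient (Theorem 3.2).
3. **Four coefficients.** For $d\ge4$, no bound on the products $q_kq_{k+1}$ is sufficient (Proposition 4.4). For $d\ge6$, neither condition in (1.3) extends to a valid test on four consecutive coefficients that respects direct sums and orthogonal congruences, even with a smaller constant (Theorem 4.5).

For scalars, bounds on $q_k$ go back to Hutchinson [4], who showed that $q_k\le\frac14$ forces real roots. Half-plane and sector versions are in [6] and [3]. For matrices, the closest results are [8] and the cubic criterion of Mehl, Mehrmann and Wojtylak [7, Theorem 6.8]. The Hankel matrix criteria of [10, 11] are necessary and sufficient, but assume Hermitian Markov parameters, which positivity does not guarantee. Pellet-type theorems [1] locate the moduli of eigenvalues. Enclosures beyond the numerical range are known for second-order systems [5]. We are not aware of an earlier criterion based on (1.5) for noncommuting coefficients and $d\ge3$.

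Small values of $q_k$ do not make the polynomials $x^*P(\lambda)x$ stable (Proposition 5.1), so the method of [8] is unavailable. Instead, we attach $d-1$ complex numbers to each eigenvector and show that they obey two families of Cauchy–Schwarz inequalities. The main step is the converse: every strict solution of these inequalities yields $d\times d$ positive polynomials with the prescribed eigenvalue.

Section 2 establishes this correspondence. Sections 3 and 4 treat $d=3$ and $d\ge4$. Section 5 discusses cost and compares the tests, and Section 6 concludes.

## 2. Preliminaries

Throughout, $P$ is positive of degree $d\ge2$, $B_k=A_k^{-1}$, and $\|\cdot\|$ is the spectral norm. For $A,B\succ0$ we write $\lambda_{\max}(A,B)=\rho(A^{-1}B)$.

Since $P(t)\succ0$ for $t\ge0$ and $P(\bar\lambda)=P(\lambda)^*$, the spectrum avoids $[0,\infty)$ and is symmetric about the real axis. Since $A_d$ is invertible, the eigenvalues depend continuously on the coefficients.

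**Lemma 2.1.**

1. The number $q_k(P)$ equals $\|A_{k-1}^{1/2}B_kA_{k+1}^{1/2}\|^2$. It is the least $q$ such that $A_{k-1}\preceq qA_kA_{k+1}^{-1}A_k$, and also the least $q$ such that
$$|y^*B_kz|^2\le q\,(y^*B_{k-1}y)(z^*B_{k+1}z)\quad\text{for all }y,z.\tag{2.1}$$
2. It is unchanged by congruence and by the substitution $\lambda\mapsto t\lambda$ with $t>0$. It is at most the left-hand side of (1.4), and $q_k(P\oplus\tilde P)=\max\{q_k(P),q_k(\tilde P)\}$.

*Proof.* Let $X=A_{k-1}^{1/2}B_kA_{k+1}^{1/2}$. The matrix $X^*X$ is similar to the product in (1.5), and both inequalities in item 1 say that $\|X\|^2\le q$. The invariance and direct sum properties follow from (1.5). For the comparison with (1.4), make $A_k=I$ by a congruence and use submultiplicativity of the norm. ∎

Note that $P\oplus\sum_k\overline{A_k}\lambda^k$ is unitarily congruent to a real polynomial. Hence the complex examples below have real symmetric versions of twice the size.

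Fix $\mu=e^{{\rm i}\varphi}$ with $0<\varphi<\pi$. Given $g=(g_1,\dots,g_{d-1})\in\mathbb C^{d-1}$, set $g_0=g_d=0$. Because $1$ and $\mu$ form a real basis of $\mathbb C$, the equations

$$w_k+\mu v_k=g_{k+1}+\mu\overline{g_k},\qquad k=0,\dots,d-1,\tag{2.2}$$

define real numbers $v_k,w_k$. We call $g$ *admissible for $\mu$* if all $v_k,w_k$ are positive and

$$|g_k|^2<w_{k-1}v_k,\qquad k=1,\dots,d-1.\tag{2.3}$$

For admissible $g$ we put

$$Q_k(g)=\frac{|g_k|^2}{v_{k-1}w_k},\qquad k=1,\dots,d-1.$$

The next lemma explains where these definitions come from.

**Lemma 2.2.** Let $P(\mu)x=0$ with $x\ne0$. Put $s_k=\sum_{j=0}^k\mu^jA_jx$, so that $s_{-1}=s_d=0$, and let $g_k=s_{k-1}^*B_ks_k$.

1. The solution of (2.2) is $v_k=s_k^*B_ks_k$, $w_k=s_k^*B_{k+1}s_k$. Moreover, $|g_k|^2\le q_k(P)\,v_{k-1}w_k$ for $k=1,\dots,d-1$.
2. We have $\max_kq_k(P)>\cos^2(\varphi/2)$.

*Proof.* 1. Since $B_k(s_k-s_{k-1})=\mu^kx$, we have
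$$B_{k+1}(s_{k+1}-s_k)=\mu B_k(s_k-s_{k-1}).$$
Multiplying on the left by $s_k^*$ gives (2.2). The inequality is (2.1) with $y=s_{k-1}$ and $z=s_k$.

2. Let $q=\max_kq_k(P)$. Multiply (2.2) by $e^{-{\rm i}\varphi/2}$, take real parts, and sum over $k$. With item 1, this gives

$$\cos\frac\varphi2\sum_{k=0}^{d-1}(v_k+w_k)\le2\sum_{k=1}^{d-1}|g_k|\le\sqrt q\sum_{k=1}^{d-1}(v_{k-1}+w_k)<\sqrt q\sum_{k=0}^{d-1}(v_k+w_k).$$

The last inequality is strict because $s_0=A_0x\neq0$, so that $w_0>0$. ∎

The proof of item 2 is a block analogue of the quadratic form arguments used for continued fractions [9]. We now show that (2.2) and (2.3) lose no information.

**Proposition 2.3.** Let $g$ be admissible for $\mu$, and let $\varepsilon>0$. There is a positive $d\times d$ polynomial $P$ of degree $d$ that has the eigenvalue $\mu$ and satisfies $|q_k(P)-Q_k(g)|<\varepsilon$ for all $k$.

*Proof.* Index the coordinates of $\mathbb C^d$ by $J=\{0,\dots,d-1\}$. Let $e_j$ be the standard basis, and set $e_{-1}=e_d=0$. By (2.2), we may define $x\in\mathbb C^d$ by

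$$x_j=\mu^{-j}(v_j-\overline{g_j})=\mu^{-j-1}(g_{j+1}-w_j).\tag{2.4}$$

It is nonzero because $x_0=v_0$. We shall construct $B_0,\dots,B_d\succ0$ with

$$B_k(e_k-e_{k-1})=\mu^kx.\tag{2.5}$$

The coefficients $A_k=B_k^{-1}$ then give $P(\mu)x=\sum_k(e_k-e_{k-1})=0$.

*Step 1: the limiting matrices.* For $0\le k\le d$, let $J_k=\{k-1,k\}\cap J$. Obtain $G_k$ from the identity by replacing its $J_k\times J_k$ block with

$$[v_0]\ \ (k=0),\qquad\begin{bmatrix}w_{k-1}&g_k\\ \overline{g_k}&v_k\end{bmatrix}\ \ (0<k<d),\qquad[w_{d-1}]\ \ (k=d).$$

Admissibility gives $G_k\succ0$. For $0<k<d$, put

$$N_k=\frac{g_k}{v_{k-1}w_k}\,G_{k-1}e_{k-1}e_k^*G_{k+1}.$$

Since $e_{k-1}^*G_{k-1}e_{k-1}=v_{k-1}$ and $e_k^*G_{k+1}e_k=w_k$, the $(k-1,k)$ entry of $N_k$ is $g_k$, and

$$\|G_{k-1}^{-1/2}N_kG_{k+1}^{-1/2}\|^2=Q_k(g).\tag{2.6}$$

The matrix $N_k$ is supported on $J_{k-1}\times J_{k+1}$. This set lies strictly above the diagonal and meets $J_k\times J_k$ only at $(k-1,k)$.

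*Step 2: a completion.* For each $k$ there is a Hermitian matrix $H_k$ such that

- (a) $H_k$ agrees with $G_k$ on $J_k\times J_k$;
- (b) $H_k$ agrees with $N_k$ on $J_{k-1}\times J_{k+1}$, if $0<k<d$;
- (c) $H_k(e_k-e_{k-1})=\mu^kx$.

Indeed, (a) and (b) are compatible by Step 1. Condition (c) involves only the columns in $J_k$. In the rows belonging to $J_k$, it follows from (a) and (2.4). In the other rows, the only entries of those columns prescribed so far are $(k-2,k)$ and $(k+1,k-1)$, when these exist. Thus each row $j\notin J_k$ has a free entry in a column of $J_k$, which we choose to satisfy (c). Its mirror entry lies in column $j$ and does not affect (c). All remaining entries are set to zero.

*Step 3: large diagonal entries.* Let $\ell(m)=m(m+1)/2$. Then $\ell(j-k)=0$ for $j\in J_k$, and $\ell(j-k)\ge1$ for all other $j\in J$. For $M>1$, define

$$B_k=H_k+\sum_{j\in J\setminus J_k}M^{2\ell(j-k)}e_je_j^*,\qquad D_k=\operatorname{diag}\big(M^{-\ell(j-k)}\big)_{j\in J}.$$

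These matrices satisfy (2.5). As $M\to\infty$, $D_k$ tends to the coordinate projection onto $J_k$. By (a), $D_kB_kD_k\to G_k$, so $B_k\succ0$ for large $M$.

Since $2\ell(m)-\ell(m+1)-\ell(m-1)=-1$, the added diagonal contributes $O(M^{-1})$ to $D_{k-1}B_kD_{k+1}$. By (b), $D_{k-1}B_kD_{k+1}\to N_k$. Substituting $D_{k-1}y$ and $D_{k+1}z$ for $y$ and $z$ in (2.1) gives

$$q_k(P)=\big\|(D_{k-1}B_{k-1}D_{k-1})^{-1/2}(D_{k-1}B_kD_{k+1})(D_{k+1}B_{k+1}D_{k+1})^{-1/2}\big\|^2.$$

By (2.6), this tends to $Q_k(g)$. ∎

For $\mu={\rm i}$, write $g_k=\alpha_k+{\rm i}\beta_k$. Then $w_k=\alpha_{k+1}+\beta_k$ and $v_k=\beta_{k+1}+\alpha_k$. Condition (2.3) and the ratios $Q_k$ become

$$\alpha_k^2+\beta_k^2<(\alpha_k+\beta_{k-1})(\alpha_k+\beta_{k+1}),\qquad Q_k(g)=\frac{\alpha_k^2+\beta_k^2}{(\beta_k+\alpha_{k-1})(\beta_k+\alpha_{k+1})}.\tag{2.7}$$

These scalar expressions decide which strict upper bounds on $q_1,\dots,q_{d-1}$ guarantee stability in every size.

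**Theorem 2.4.** For $r_1,\dots,r_{d-1}>0$, the following are equivalent.

1. Some positive $P$ of degree $d$, with $q_k(P)<r_k$ for all $k$, is not Hurwitz stable.
2. Some $g$ admissible for ${\rm i}$ has $Q_k(g)<r_k$ for all $k$.
3. Some positive $d\times d$ polynomial $P$ of degree $d$, with $q_k(P)<r_k$ for all $k$, has an eigenvalue with positive real part.

*Proof.* Assume item 1. For $0<t\le1$, the polynomial $P_t(\lambda)=\sum_kt^{k^2}A_k\lambda^k$ has $q_k(P_t)=t^2q_k(P)$. By Lemmas 2.1 and 2.2, it is Hurwitz stable once these numbers are at most $\frac12$. By continuity, some $P_t$ has a purely imaginary eigenvalue. After rescaling $\lambda$, we may therefore assume that $P({\rm i})x=0$ with $\|x\|=1$.

We next make $s_0,\dots,s_{d-1}$ linearly independent. Replace $P$ by the direct sum of $d+1$ copies of itself, keeping $x$ in the first copy. Choose orthonormal vectors $\xi_0,\dots,\xi_{d-1}$ supported in the other copies, and let $\xi_{-1}=\xi_d=0$. With $u_k={\rm i}^{-k}(\xi_k-\xi_{k-1})$, replace $A_k$ by $A_k+\delta(u_kx^*+xu_k^*)$. This replaces $s_k$ by $s_k+\delta\xi_k$, so it preserves $P({\rm i})x=0$ and gives independence. For small $\delta>0$, it also preserves positivity and the bounds $q_k<r_k$.

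The sequence $g$ of Lemma 2.2 now has $v_k,w_k>0$ and $Q_k(g)<r_k$. Condition (2.3) is the strict Cauchy–Schwarz inequality for $s_{k-1},s_k$ in the inner product defined by $B_k$. This proves item 2.

Assume item 2. For fixed $g$, the solution of (2.2) is continuous in $\mu$. All the strict inequalities therefore persist for $\varphi$ slightly below $\pi/2$, and Proposition 2.3 gives item 3. Finally, item 3 implies item 1. ∎

## 3. Sharp conditions for stability when $d=3$

Every positive cubic is congruent to one with $A_1=I$. In that normalization, the outer coefficients may be compared with functions of $A_2$.

**Lemma 3.1.** Let $P$ be a positive cubic with $A_1=I$ and $A_2=R$. Let $h:(0,\infty)\to(0,\infty)$ be nondecreasing. If $A_3\preceq h(R)$ and $A_0\prec R\,h(R)^{-1}$, then $P$ is Hurwitz stable.

*Proof.* We may take $R=\operatorname{diag}(r_j)$. Write $H=h(R)=\operatorname{diag}(h_j)$. The positive definite pairs $(A_0,A_3)$ satisfying the hypotheses form a convex set. It contains $(\frac12RH^{-1},H)$, for which $P$ is a direct sum of Hurwitz stable scalar cubics. It thus suffices to exclude eigenvalues ${\rm i}\omega$ with $\omega>0$. Replacing $P(\lambda)$ by $\omega^{-1}P(\omega\lambda)$ and $h(r)$ by $\omega^2h(r/\omega)$, we may take $\omega=1$.

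Suppose that $P({\rm i})x=0$ with $x\ne0$, and let $y=(A_0-R)x={\rm i}(A_3-I)x$. The number $x^*y$ is both real and purely imaginary, so it is zero. Apply $HR^{-1}\prec A_0^{-1}$ to $A_0x=Rx+y$, and $H^{-1}\preceq A_3^{-1}$ to $A_3x=x-{\rm i}y$. This gives

$$(Rx+y)^*HR^{-1}(Rx+y)<x^*Rx,\qquad(x-{\rm i}y)^*H^{-1}(x-{\rm i}y)\le x^*x.$$

Since $h$ is nondecreasing, there is $\nu>0$ with $(h_j-1)(r_j-\nu)\ge0$ for all $j$. Add $\nu$ times the second inequality to the first, and subtract $2\operatorname{Re}((1-{\rm i}\nu)x^*y)=0$. The result is

$$\sum_j\begin{bmatrix}x_j\\y_j\end{bmatrix}^*\begin{bmatrix}(h_j-1)(r_j-\nu/h_j)&(h_j-1)(1+{\rm i}\nu/h_j)\\(h_j-1)(1-{\rm i}\nu/h_j)&h_j/r_j+\nu/h_j\end{bmatrix}\begin{bmatrix}x_j\\y_j\end{bmatrix}<0.$$

The $j$th matrix has a positive $(2,2)$ entry, and its determinant is
$$(h_j-1)(r_j-\nu)(1/r_j+\nu/h_j)\ge0.$$
Each matrix is therefore positive semidefinite, a contradiction. ∎

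For real $t$, define

$$S_t=A_1^{1/2}(A_1^{-1/2}A_2A_1^{-1/2})^tA_1^{1/2},\qquad\tau_t(P)=\lambda_{\max}(S_{1-t},A_0)\,\lambda_{\max}(S_t,A_3).$$

For scalars, every $\tau_t$ equals $a_0a_3/(a_1a_2)$. For matrices, $\tau_1$ and $\tau_0$ are the quantities in [8, Theorem 3.1(1)] and [8, Corollary 3.6(1)], while $\tau_2=q_1q_2$.

**Theorem 3.2.**

1. If $t\ge0$, every positive cubic with $\tau_t(P)<1$ is Hurwitz stable. In particular, $q_1(P)q_2(P)<1$ suffices. The constant $1$ is optimal.
2. If $t<0$ and $\varepsilon>0$, there is a positive $2\times2$ cubic that is not Hurwitz stable and satisfies both $\tau_t(P)<\varepsilon$ and $\rho(A_1^{-1}A_0A_2^{-1}A_3)<\varepsilon$.

*Proof.* 1. Normalize $A_1=I$ and apply Lemma 3.1 with $h(r)=\lambda_{\max}(S_t,A_3)\,r^t$. The polynomial $(\lambda+1)(\lambda^2+1)$ shows optimality.

2. For $\delta,\sigma>0$, let $A_1=I$, $A_2=\operatorname{diag}(\delta^{-2},\delta^2)$, and

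$$x=\begin{bmatrix}\delta\\1\end{bmatrix},\quad y=\begin{bmatrix}\delta\\-\delta^2\end{bmatrix},\quad u_0=A_2x+y=\begin{bmatrix}\delta^{-1}+\delta\\0\end{bmatrix},\quad u_3=x-{\rm i}y.$$

Then $y^*x=0$ and $u_0^*x=u_3^*x=1+\delta^2$. For $k=0,3$, the matrices

$$A_k=\frac{u_ku_k^*}{1+\delta^2}+\sigma yy^*$$

are thus positive definite and satisfy $A_kx=u_k$. Hence $P({\rm i})x=0$. As $\sigma\to0$, both tend to rank-one matrices, and

$$\tau_t(P)\to\frac{(u_0^*A_2^{t-1}u_0)(u_3^*A_2^{-t}u_3)}{(1+\delta^2)^2}=2\delta^2+(1+\delta^4)\delta^{-4t},$$

$$\rho(A_0A_2^{-1}A_3)\to\frac{|u_0^*A_2^{-1}u_3|\,|u_3^*u_0|}{(1+\delta^2)^2}=2\delta^2.$$

Since $t<0$, both limits tend to zero with $\delta$. ∎

Thus the test of [8, Corollary 3.6(1)] lies exactly at the end of the valid range.

## 4. Sharp conditions for Hurwitz stability when $d\ge4$

### 4.1. Three consecutive coefficients

Let $d\ge4$. On the interval $\frac\pi{d+2}<\theta<\frac\pi{d+1}$, the equation $\sin d\theta=\sqrt2\sin\theta$ is equivalent to

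$$\cos d\theta+\sqrt{\cos2\theta}=0.\tag{4.1}$$

The left-hand side is strictly decreasing there. It equals $\sqrt{\cos2\theta}-\cos2\theta>0$ at the left endpoint and $\sqrt{\cos2\theta}-\cos\theta<0$ at the right endpoint. So (4.1) has a unique solution $\theta_d$ in the interval. Define

$$c_d=\frac1{2\cos^2\theta_d}=\frac12+\frac{\pi^2}{2d^2}+O(d^{-3}).$$

For example, $c_4\approx0.704$, $c_5\approx0.639$, $c_6\approx0.600$ and $c_{10}\approx0.540$.

**Theorem 4.1.**

1. If $d\ge4$, every positive $P$ of degree $d$ with $\max_kq_k(P)<c_d$ is Hurwitz stable.
2. If $d\ge6$ and $\varepsilon>0$, some positive $d\times d$ polynomial of degree $d$ with $\max_kq_k(P)<c_d+\varepsilon$ has an eigenvalue with positive real part.
3. For positive $P$, the condition $\max_kq_k(P)\le c$ implies Hurwitz stability in all sizes and degrees if and only if $c\le\frac12$.

*Proof.* Write $\theta=\theta_d$ and $\gamma=\sqrt{\cos2\theta}\in(0,1)$, so that $1/c_d=1+\gamma^2$. The numbers $y_k=\cos((2k-d)\theta)$ satisfy $y_0=y_d=-\gamma$. For $0<k<d$ they satisfy $y_k>-\gamma$ and

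$$y_{k-1}+y_{k+1}=2\gamma^2y_k,\qquad y_{k-1}y_{k+1}=y_k^2+\gamma^4-1.\tag{4.2}$$

Put
$$\hat\alpha_k=\gamma+y_k\quad(0\le k\le d),\qquad\hat\beta_k=\gamma^{-1}+y_k\quad(0<k<d),$$
and $\hat\beta_0=\hat\beta_d=0$. Both sequences vanish at $k=0,d$ and are positive in between. Expanding and using (4.2), we obtain, for $0<k<d$ and every real $\beta$,

$$(1+\gamma^2)(\hat\alpha_k^2+\beta^2)-(\beta+\hat\alpha_{k-1})(\beta+\hat\alpha_{k+1})=\gamma^2(\beta-\hat\beta_k)^2.\tag{4.3}$$

1. If the claim fails, Theorem 2.4 gives $g=\alpha+{\rm i}\beta$, admissible for ${\rm i}$, with $Q_k(g)<c_d$ for all $k$. We have $\alpha_1=w_0>0$. After multiplying $g$ by a positive number, we may therefore assume that $\alpha_j\le\hat\alpha_j$ for all $j$, with equality at some index $0<k<d$. The two factors in the denominator of $Q_k(g)$ are positive, so

$$(1+\gamma^2)(\hat\alpha_k^2+\beta_k^2)<(\beta_k+\alpha_{k-1})(\beta_k+\alpha_{k+1})\le(\beta_k+\hat\alpha_{k-1})(\beta_k+\hat\alpha_{k+1}).$$

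This contradicts (4.3).

2. Take $g=\hat\alpha+{\rm i}\hat\beta$ and $\mu={\rm i}$. All $v_k,w_k$ are positive, and (4.3) shows that every ratio $Q_k$ in (2.7) equals $c_d$. By Theorem 2.4, it remains to verify the inequality in (2.7).

Let $2\le k\le d-2$. Since $\hat\beta_j-\hat\alpha_j$ is constant for $0<j<d$,

$$(\hat\alpha_k+\hat\beta_{k-1})(\hat\alpha_k+\hat\beta_{k+1})=(\hat\beta_k+\hat\alpha_{k-1})(\hat\beta_k+\hat\alpha_{k+1})=(1+\gamma^2)|g_k|^2>|g_k|^2.$$

For $k=1$, and by symmetry for $k=d-1$, we need $\hat\beta_1^2<\hat\alpha_1\hat\beta_2$. From (4.2),
$$y_2=2\gamma^2y_1+\gamma,\qquad y_1^2+2\gamma^3y_1+\gamma^4+\gamma^2-1=0.$$
Substituting these relations gives

$$\hat\alpha_1\hat\beta_2-\hat\beta_1^2=-\frac{(1-\gamma^2)(1+2\gamma^2)}{\gamma^2}\,\hat\alpha_1y_1.$$

Since $d\ge6$, we have $\pi>(d-2)\theta>\frac{d-2}{d+2}\pi\ge\frac\pi2$. Hence $y_1<0$, as required.

3. Sufficiency follows from Lemma 2.2, after scaling an eigenvalue to modulus one. Necessity follows from item 2, since $c_d\to\frac12$. ∎

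The loss from $0.6823$ to $\frac12$ is shared by every monotone matrix version of the scalar inequality that respects direct sums and congruences.

**Corollary 4.2.** Let $\mathcal T$ be a set of triples of positive definite matrices. Suppose that it is closed under direct sums, under simultaneous congruence, and under replacing the first matrix by a smaller positive definite one. Suppose also that it contains every positive scalar triple $(a,b,c)$ with $ac\le qb^2$. If $d\ge6$ and the conditions $(A_{k-1},A_k,A_{k+1})\in\mathcal T$, $0<k<d$, imply Hurwitz stability, then $q\le c_d$.

*Proof.* A congruence that diagonalizes $A_k$ and $A_{k+1}$ also diagonalizes $qA_kA_{k+1}^{-1}A_k$. Hence $(qA_kA_{k+1}^{-1}A_k,A_k,A_{k+1})\in\mathcal T$. By Lemma 2.1, the test accepts every $P$ with $\max_kq_k(P)\le q$. Now apply Theorem 4.1(2). ∎

The same construction settles the problem for every sector.

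**Theorem 4.3.** Let $0<q<1$. The union of the spectra of all positive polynomials, of any size and any degree $d\ge2$, with $\max_kq_k(P)\le q$ is

$$\{\lambda\ne0:\ 2\arccos\sqrt q<|\arg\lambda|\le\pi\}.$$

*Proof.* The union is invariant under conjugation and positive scaling. It is contained in the stated set by Lemma 2.2. It contains $-1$, as $(\lambda+1)(\delta\lambda+1)$ shows for small $\delta>0$.

Let $\mu=e^{{\rm i}\varphi}$ with $2\arccos\sqrt q<\varphi<\pi$. Choose $d$ so that $\cos^2(\varphi/2)<q\cos^2(\pi/d)$. Put $f_k=\sin(k\pi/d)$ and $g_k=e^{{\rm i}\varphi/2}f_k^2$. Then (2.2) gives

$$v_k=w_k=\frac{f_k^2+f_{k+1}^2}{2\cos(\varphi/2)}>0.$$

By the Cauchy–Schwarz inequality,

$$(f_{k-1}^2+f_k^2)(f_k^2+f_{k+1}^2)\ge f_k^2(f_{k-1}+f_{k+1})^2=4\cos^2(\pi/d)f_k^4.$$

Hence $|g_k|^2<q\,v_{k-1}w_k=q\,w_{k-1}v_k$. So $g$ is admissible with $Q_k(g)<q$, and Proposition 2.3 applies. ∎

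In particular, Hutchinson's bound $q=\frac14$, which forces real roots for scalars, allows exactly the sector $|\arg\lambda|>2\pi/3$ for matrices.

### 4.2. Four consecutive coefficients

For scalars, $\eta_k=q_kq_{k+1}$. Theorem 3.2 therefore suggests using this product in (1.3). That fails in every degree above three.

**Proposition 4.4.** For every $d\ge4$ and $\varepsilon>0$, some positive $4\times4$ polynomial of degree $d$ with $\max_kq_kq_{k+1}<\varepsilon$ has an eigenvalue with positive real part.

*Proof.* For $d=4$ and $0<t<\frac12$, take $g_1=g_3=1+{\rm i}t$ and $g_2=2{\rm i}t^2$. By (2.7), this is admissible for ${\rm i}$, and

$$Q_1=Q_3=\frac{1+t^2}{t^2},\qquad Q_2=\frac{4t^4}{(1+2t^2)^2}.$$

Thus $Q_1Q_2=Q_2Q_3<4t^2$. Choose $t$ small and apply Theorem 2.4 with $r_k$ slightly above $Q_k$.

To raise the degree from $d$ to $d+1$, add $\delta\lambda^{d+1}I$. As $\delta\to0$, the new ratio $q_d$ tends to zero, and the unstable eigenvalue persists by Rouché's theorem. ∎

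For $d\ge6$, no other formula can do better. A *local test* is a list of conditions, each involving at most four consecutive coefficients, that accepts $P$ when all of them hold. We say that it *respects decoupling* if each condition is preserved by direct sums and by simultaneous real orthogonal congruence. No monotonicity or computability is assumed.

**Theorem 4.5.** Let $d\ge6$ and $\varepsilon>0$. Suppose that a local test respects decoupling and accepts every positive scalar polynomial of degree $d$ with $\max_k\eta_k<\varepsilon$. Then it accepts a real positive $2\times2$ polynomial of degree $d$ that has an eigenvalue with positive real part.

*Proof.* We use the classical mechanism by which two real eigenvalues with opposite sign characteristics collide and leave the real axis; see [2]. Here it is applied to the even part of the polynomial.

Let $p(\lambda)=\sum_{k=0}^da_k\lambda^k$ with $a_k=t^{(k-2)(k-4)}$, so that $\eta_k(p)=t^4$. Write its even part as $f(\lambda^2)$. As $t\to0^+$, $f(z)\to z+z^2$ coefficientwise. Thus $f$ has a real zero $-\zeta$ with $\zeta\to1$ and $f'(-\zeta)\to-1$.

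Obtain $\tilde p$ from $p$ by changing its first three coefficients to

$$\tilde a_0=t^8+\zeta t^{-2},\qquad\tilde a_1=t^{-2},\qquad\tilde a_2=1+t^{-2}.$$

Since $a_3=t^{-1}$, $a_4=1$ and $a_5=t^3$, the ratios $\eta_1(\tilde p)$ and $\eta_2(\tilde p)$ are $O(t)$, and $\eta_3(\tilde p)=O(t^2)$. The others equal $t^4$. The even part of $\tilde p$ is $\tilde f(\lambda^2)$, where
$$\tilde f(z)=f(z)+t^{-2}(z+\zeta).$$
Fix $t$ so small that all these ratios are below $\varepsilon$, $\zeta>0$, and $f'(-\zeta)<0<\tilde f'(-\zeta)$.

Let $m=\lfloor d/2\rfloor\ge3$ and

$$E(z)=\begin{bmatrix}\tilde f(z)&\sigma z^m\\ \sigma z^m&f(z)\end{bmatrix},\qquad\det E(z)=\tilde f(z)f(z)-\sigma^2z^{2m}.$$

Choose a disc about $-\zeta$, not containing $0$, on whose real diameter $\tilde ff\le0$. For $\sigma>0$, $\det E$ is negative on that diameter. For small $\sigma$, it has a zero in the disc by Rouché's theorem, and this zero must be nonreal. One of its square roots is an eigenvalue of $E(\lambda^2)$ with positive real part. Fix such a $\sigma$, small enough that $p\pm\sigma\lambda^{2m}$ are positive and have all $\eta_k<\varepsilon$.

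Now let

$$P(\lambda)=E(\lambda^2)+\delta\operatorname{diag}\big(\tilde p_{\rm odd}(\lambda),p_{\rm odd}(\lambda)\big),$$

where the subscript denotes the odd part. For small $\delta>0$, $P$ is positive and has an eigenvalue with positive real part.

Multiplying all odd coefficients of a scalar polynomial by $\delta$ leaves every $\eta_k$ unchanged. Denote the polynomials so obtained from $p,\tilde p$ by $p_\delta,\tilde p_\delta$. A condition that does not involve $A_{2m}$ sees only coefficients of $\tilde p_\delta\oplus p_\delta$, so it holds. A condition that involves $A_{2m}$ cannot involve $A_0$, $A_1$ or $A_2$. It sees only coefficients of

$$p_\delta(\lambda)I+\sigma\lambda^{2m}\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

which is orthogonally congruent to $(p_\delta+\sigma\lambda^{2m})\oplus(p_\delta-\sigma\lambda^{2m})$. That condition holds too, and the test accepts $P$. ∎

## 5. Computational aspects

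### 5.1. Cost

Compute the Cholesky factorizations $A_k=L_kL_k^*$ and the matrices $T_k=L_{k+1}^{-1}A_k$. By Lemma 2.1,

$$q_k(P)<c\quad\Longleftrightarrow\quad c\,T_k^*T_k-A_{k-1}\succ0.$$

The test of Theorem 4.1(1) therefore needs $2d$ Cholesky factorizations, $d-1$ triangular matrix solves and $d-1$ matrix products, all of size $n$. Its cost is $O(dn^3)$, as in [8], and it computes no eigenvalue. This is an operation count; we report no timings or rounding error analysis.

### 5.2. Comparison with numerical range tests

Recall that the numerical range $W(P)$ consists of the zeros of the polynomials $x^*P(\lambda)x$ with $x\ne0$. Every criterion in [8] confines $W(P)$ to the closed left half-plane.

**Proposition 5.1.** Let $d\ge3$ and $q>0$.

1. There is a positive $2\times2$ polynomial of degree $d$ with every $q_k=q$ whose numerical range meets the open right half-plane.
2. There are positive scalar polynomials of degree $d$ with every $\eta_k=q^2$ and with $q_1$ arbitrarily large.

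*Proof.* For item 1, take $A_k=q^{k^2/2}\operatorname{diag}(M^{-k},M^{k-d})$ and $x=(1,1)^T$. As $M\to\infty$, $x^*P(\lambda)x$ tends to $1+q^{d^2/2}\lambda^d$, which has a root of argument $\pi/d<\pi/2$. For item 2, multiply the odd coefficients of $\sum_kq^{k^2/2}\lambda^k$ by a small positive number. ∎

Thus Theorems 3.2 and 4.1 certify polynomials that no test confining $W(P)$ to the left half-plane can accept. For $d\ge4$, Theorem 4.1 and (1.3) do not imply each other, and both can be run within the same $O(dn^3)$ cost.

## 6. Conclusions

For positive matrix polynomials, the product of spectral radii in (1.4) can be replaced by the spectral radius of the product. Uniformly in size and degree, the constant then drops from $z_0^{-1/2}$ to exactly $\frac12$. In degree $d\ge6$ the threshold is $c_d$, and in degree three it is $1$. For $d=4,5$ we have proved that $c_d$ is valid but do not claim that it is optimal; Theorem 2.4 reduces that question to the scalar system (2.7). We have not determined the best constant for a fixed size $n$.

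The four-coefficient criterion of [8] behaves differently. From degree six onward, no valid local test can both contain it and respect decoupling, even if its constant is reduced.
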